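# Minimax Derivative Estimation for Discontinuous Sample Performances from Samples and Scores: A Flow–Cut Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Leibniz divergence estimator of Ren, Fu, and L'Ecuyer differentiates the mean of a discontinuous sample performance using one input sample and the gradient of the log input density there. We determine how accurate any method can be with such information, when the performance function is known and the input density ranges over a relative Fisher information ball. A variational formula gives the minimax variance of unbiased estimators exactly, at every number of replications, and the minimax mean square error of all estimators asymptotically. When finite, this value is attained by averaging a first-order divergence estimator. Its velocity field, however, may have to occupy both sides of the discontinuity, which no parameterization of the event permits. Consider the probability that a cycle of their inventory-price model outlasts a fixed number $n\ge2$ of periods, under a reference density with bounded score. In the worst case, every parameterization loses a factor exponential in the replenishment gap. An explicit single-run estimator is within a factor $4+o(1)$ of optimal as the radius of the ball grows.

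**Keywords:** Stochastic derivative estimation, Leibniz divergence rule, Minimax lower bound, Max-flow min-cut

## 1. Introduction

Simulation-based optimization often requires the derivative of an expectation whose integrand jumps as the parameter varies. Let $X$ have density $f$ on an open set $\Omega\subseteq\mathbb R^n$, and let $\psi(x,\theta)$ be a sample performance with a structural parameter $\theta$. The quantity to be estimated is
$$
\frac{d}{d\theta}\int_\Omega\psi(x,\theta)f(x)\,dx .
$$
Pathwise differentiation misses the contribution of the jumps. The push-out method (Rubinstein 1992), the gradient formulas of Uryasev (1994), and the generalized likelihood ratio method (Peng et al. 2018) recover it through a change of variables or an integration by parts. In general, a surface integral remains. Ren, Fu, and L'Ecuyer (2025) avoid this integral when the discontinuity is the boundary of a smoothly parameterized event. Their *Leibniz divergence estimator* needs only $X$ and the score $\nabla\log f(X)$, so one formula serves many dependent input models. They leave the systematic choice of the parameterization open.

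This paper asks how much can be gained by changing the parameterization, by using higher derivatives of $\log f$, by combining replications nonlinearly, or by accepting bias. We measure the worst-case error over smooth perturbations of a reference density whose relative Fisher information is below $r$. Our contributions are the following.

- **We find the exact minimax risk and show that the divergence form attains it.** Theorem 1 covers every estimator that observes independent inputs and all derivatives of the log density at those inputs. It is exact for unbiased estimators at every sample size, and asymptotically exact for biased ones. It also applies when derivatives are observed only on a prescribed set, such as the event itself.
- **We identify the normal speed of the discontinuity as the unavoidable cost.** For a compact smooth threshold surface with maximal normal speed $V_*$ and $n\ge2$, the minimax variance per replication is at least $V_*^2r/4$. This holds even if density values at the sampled points are also observed. On a hyperrectangle, with a log reference density that is Lipschitz on bounded sets, it is at most $(V_*^2+o(1))r$ as $r\to\infty$ (Theorem 2).
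- **We show that parameterizing the event can be exponentially worse.** For the maximum of two inputs, the best parameterization loses exactly the factor $3+2\sqrt2$ as $r\to\infty$ (Example 2). For each term with $n\ge2$ in the cycle length of the inventory-price model, under a bounded reference score, the loss is exponential in the replenishment gap (Theorem 3).

Section 2 formulates the problem. Section 3 proves the lower bound, and Section 4 matches it. Section 5 treats smooth thresholds, and Section 6 the inventory-price model. Section 7 discusses related work, and Section 8 concludes.

## 2. The Minimax Problem with a Motivating Example

Fix a known reference density $f_0>0$ on $\Omega$, and write $d\mu=f_0\,dx$. Let $\mathcal W$ be the set of $C^\infty$ functions on $\mathbb R^n$ that equal a constant outside a compact set. The input density is $f=\rho f_0$, where $\rho$ belongs to
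$$
\mathcal P_r=\Big\{\rho\in\mathcal W:\ \rho>0,\ \int\rho\,d\mu=1,\ I(\rho)<r\Big\},\qquad I(\rho)=\int\frac{|\nabla\rho|^2}{\rho}\,d\mu .
$$
The set $\mathcal P_r$ is convex and contains $\rho\equiv1$. Each member is bounded above and away from zero. We write $\mathbb E_\rho$ for expectation under $\rho f_0$. All derivatives in $\theta$ are taken at one fixed value.

**Assumption 1.** There are a finite signed Borel measure $\nu$ on $\mathbb R^n$ and a field $z\in L^1(\mu;\mathbb R^n)$ such that, for all $w\in\mathcal W$,
$$
\Lambda(w):=\frac{d}{d\theta}\int\psi(x,\theta)w(x)\,d\mu=\int w\,d\nu+\int z\cdot\nabla w\,d\mu .
$$

The target is $\Lambda(\rho)$. Both Leibniz formulas of Ren et al. (2025, Theorems 1 and 2) have this form when their coefficients are integrable.

**Lemma 1.** *Under Assumption 1, if $w_k\to w$ uniformly, with all functions in $\mathcal W$ and $\sup_k\|\nabla w_k\|_\infty<\infty$, then $\Lambda(w_k)\to\Lambda(w)$.*

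*Proof.* Approximate $zf_0$ in $L^1(dx)$ by smooth compactly supported fields, and integrate by parts. ∎

Fix a Borel set $S\subseteq\Omega$, called the *window*. One replication reveals $X\sim\rho f_0$. If $X\in S$, it also reveals every partial derivative of $\log\rho$ at $X$ of order at least one. An estimator is a measurable function of $N$ independent replications, and may depend arbitrarily on $\psi$, $f_0$, $S$, and $r$. Auxiliary randomization cannot help, by Jensen's inequality. Define
$$
R_N(r,S)=\inf_T\ \sup_{\rho\in\mathcal P_r}\mathbb E_\rho\big(T-\Lambda(\rho)\big)^2 .
$$
Let $R_N^{\mathrm u}(r,S)$ be the same infimum over estimators that are unbiased on $\mathcal P_r$.

Let $\mathcal A(S)$ be the set of pairs $(b,v)\in L^2(\mu)\times L^\infty(\mu;\mathbb R^n)$ such that $v=0$ off $S$ and
$$
\Lambda(w)=\int(bw+v\cdot\nabla w)\,d\mu\qquad\text{for all }w\in\mathcal W. \tag{1}
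$$
Taking $w=\rho$ shows that each pair gives an unbiased **divergence estimator**
$$
T_{b,v}=b(X)+v(X)\cdot\nabla\log\rho(X). \tag{2}
$$

Suppose that $\psi=\varphi\mathbf 1_D$ and that a parameterization of the event $D$ has velocity $u$. The estimator of Ren et al. is then $\mathbf 1_D(\partial_\theta\varphi+\operatorname{div}(\varphi fu)/f)$, which has the form (2) with $v=\mathbf 1_D\varphi u$. It uses scores only inside $D$. Lower bounds for $S=D$ therefore apply to all parameterizations at once.

**Example 1.** Take $\Omega=(0,1)^2$, $f_0=1$, and $\psi=\mathbf 1_D$ with $D=(0,\theta)^2$ and $0<\theta<1$, as in Ren et al. (2025, Example 1). Here $\nu$ is length measure on the two moving sides of $D$, and $z=0$. Scaling the event gives
$$
(b^{\rm in},v^{\rm in})=\mathbf 1_D\,(2/\theta,\ x/\theta),\qquad\|v^{\rm in}\|_\infty=\sqrt2 .
$$
A second pair is supported on the two strips $\{x_i>\theta>x_j\}$, where it equals
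$$
(b^{\rm out},v^{\rm out})=\Big(\frac1{1-\theta},\ -\frac{1-x_i}{1-\theta}\,e_i\Big),\qquad\|v^{\rm out}\|_\infty=1 .
$$
Integration by parts in $x_i$ verifies (1). Mixing the pairs with weights $\sqrt2-1$ and $2-\sqrt2$ lowers the maximal speed to $2-\sqrt2$. Example 2 will show that this mixture is asymptotically minimax as $r\to\infty$. ∎

## 3. A Lower Bound from Randomly Signed Layers

Assumption 1 is in force throughout this section. Put $\Lambda_\rho(w)=\Lambda(\rho w)-\Lambda(\rho)\mathbb E_\rho w$, and define
$$
M(r,S)=\sup_{\rho\in\mathcal P_r}\ \sup_{w\in\mathcal W}\ 
\frac{\Lambda_\rho(w)^2}{\operatorname{Var}_\rho w+\dfrac{\big(\mathbb E_\rho[\mathbf 1_S|\nabla w|]\big)^2}{r-I(\rho)}}\,, \tag{3}
$$
with $0/0=0$ and $c/0=\infty$ for $c>0$.

To show that (3) is a lower bound, we tilt $\rho$ in the direction $w$ while hiding the gradient of the tilt in thin layers of randomly signed slopes. The argument has five steps and is summarized in Proposition 1.

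**Step 1: Construct the layers.** Fix $\rho\in\mathcal P_r$, $w\in\mathcal W$, a positive $\omega\in\mathcal W$, $\varepsilon>0$, and $0<\gamma<r-I(\rho)$. Adding a constant to $w$ does not change the quotient in (3), so assume $w\ge0$. Set
$$
A=\mathbb E_\rho\big[|\nabla w|^2/\omega\big]+\varepsilon,\qquad B=\mathbb E_\rho[\mathbf 1_S\,\omega]+\varepsilon .
$$
Choose a smooth $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $0\le\chi'\le1+\varepsilon$. For $0<p<1/\|\omega\|_\infty$, let
$$
a=(1+\varepsilon)^{-1}\sqrt{p\gamma/A}.
$$
Given an integer $m\ge1$, a shift $\tau\in[0,1)$, and signs $\xi_j\in\{-1,1\}$, define
$$
U(x)=\frac am\sum_{j=0}^{\lfloor m\|w\|_\infty+1\rfloor}\xi_j\,\chi\Big(\frac{mw(x)+\tau-j}{p\,\omega(x)}\Big),\qquad
\rho^\xi=\frac{\rho e^U}{\mathbb E_\rho e^U}.
$$
Then $U,\rho^\xi\in\mathcal W$ and $|U|\le a(\|w\|_\infty+2)$. Write
$$
k(x)=\lfloor mw(x)+\tau\rfloor,\qquad y(x)=\frac{mw(x)+\tau-k(x)}{p\,\omega(x)},\qquad L_m=\{x:y(x)<1\}.
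$$
Since $p\omega<1$, every summand with $j\ne k(x)$ is constant near $x$. Hence the derivatives of $U$ at $x$ depend only on the sign $\xi_{k(x)}$, and they all vanish if $x\notin L_m$.

For each $x$, the set of shifts that put $x$ in $L_m$ has length $p\omega(x)$. By averaging over $\tau$, we can choose $\tau=\tau_m$ so that
$$
\mathbb P_\rho(L_m\cap S)\le pB. \tag{4}
$$

**Step 2: Verify the information constraint.** For every bounded Borel $F\ge0$ that vanishes where $\nabla w=0$,
$$
\mathbb E_\rho[F\mathbf 1_{L_m}]\to p\,\mathbb E_\rho[F\omega]\qquad(m\to\infty). \tag{5}
$$
Indeed, the image of $F\rho\,d\mu$ under $w$ has a density, by the implicit function theorem. The Riemann–Lebesgue lemma then shows that the fractional part of $mw+\tau_m$ becomes uniform under this measure. This gives (5) when $\omega$ is replaced by a constant, and hence by a simple function. Bracketing $\omega$ between simple functions gives the general case.

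On $L_m$,
$$
\nabla U=a\,\xi_k\,\chi'(y)\Big(\frac{\nabla w}{p\omega}-\frac{y\nabla\omega}{m\omega}\Big).
$$
By (5), uniformly in $\xi$ as $m\to\infty$,
$$
\mathbb E_\rho|\nabla U|^2\le\gamma+o(1),\qquad
\mathbb E_\rho|\nabla U|\le(1+\varepsilon)a\,\mathbb E_\rho|\nabla w|+o(1).
$$
Moreover,
$$
I(\rho^\xi)\le e^{2\|U\|_\infty}\Big(I(\rho)+2\|\nabla\log\rho\|_\infty\,\mathbb E_\rho|\nabla U|+\mathbb E_\rho|\nabla U|^2\Big).
$$
We have $I(\rho)+\gamma<r$, and $a\to0$ as $p\to0$. We can therefore fix $p$ so small that $\rho^\xi\in\mathcal P_r$ for all large $m$ and *every* $\xi$. With $p$ fixed, $\rho^\xi$, $\nabla\rho^\xi$, and $\Lambda(\rho^\xi)$ are bounded uniformly in $m$ and $\xi$.

**Step 3: Reduce to one parameter.** For $|t|<1$, let the signs be independent with mean $t$. Define
$$
\rho_t=\frac{\rho e^{atw}}{\mathbb E_\rho e^{atw}},\qquad\lambda(t)=\Lambda(\rho_t).
$$
The function $\lambda$ is smooth, and $\lambda'(0)=a\Lambda_\rho(w)$. By Kolmogorov's maximal inequality,
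$$
\|U-atw\|_\infty\le\frac am\Big(2+\max_k\Big|\sum_{j<k}(\xi_j-t)\Big|\Big)\to0
$$
in probability. Lemma 1 and bounded convergence yield
$$
\mathbb E\|\rho^\xi-\rho_t\|_\infty\to0,\qquad\mathbb E\big(\Lambda(\rho^\xi)-\lambda(t)\big)^2\to0. \tag{6}
$$

Let $P_t$ be the law of the $N$ replications under $\rho^\xi$, averaged over $\xi$. Let $\widetilde P_t$ be the law obtained when the inputs are instead drawn from $\rho_tf_0$, independently of $\xi$, while the reported derivatives remain those of $\log\rho^\xi$. By (6),
$$
\|P_t-\widetilde P_t\|_{\rm TV}\le N\,\mathbb E\|\rho^\xi-\rho_t\|_\infty\to0. \tag{7}
$$

Now let $Q_t$ be the law of $(X,Y)$, where $X\sim\rho_tf_0$. Given $X$, the variable $Y$ is a sign with mean $t$ if $X\in L_m\cap S$, and is zero otherwise.

The law $\widetilde P_t$ is the image of $Q_t^{\otimes N}$ under a map that does not depend on $t$. To construct it, consider each index $j$ that occurs as $k(X_i)$ with $X_i\in L_m\cap S$, and set $\xi_j=Y_i$ for the first such $i$. By Step 1, these signs determine all reported derivatives.

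The score of $Q_t$ in $t$ is $a(w-\mathbb E_{\rho_t}w)+Y/(1+tY)$, and its two terms are uncorrelated. By (4), the Fisher information of $Q_t$ is at most
$$
J(t)=a^2\operatorname{Var}_{\rho_t}w+\frac{\|\rho_t/\rho\|_\infty\,pB}{1-t^2}.
$$
This function is continuous and independent of $m$, and
$$
K:=\frac{\lambda'(0)^2}{J(0)}=\frac{\Lambda_\rho(w)^2}{\operatorname{Var}_\rho w+(1+\varepsilon)^2AB/\gamma}. \tag{8}
$$

**Step 4: Bound unbiased estimators.** Let $T$ be unbiased, with worst-case variance $R<\infty$. Write $d_H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$. For any constant $c$, the Cauchy–Schwarz inequality gives
$$
|\mathbb E_{P_t}T-\mathbb E_{P_0}T|\le d_H(P_t,P_0)\Big(\sqrt{\mathbb E_{P_t}(T-c)^2}+\sqrt{\mathbb E_{P_0}(T-c)^2}\Big).
$$
The distance $d_H$ contracts under measurable maps, and its square is subadditive over products. For $t>0$, (7) therefore gives
$$
d_H(P_t,P_0)\le\sqrt N\,d_H(Q_t,Q_0)+o(1)\le\frac{\sqrt N}2\int_0^t\sqrt{J(s)}\,ds+o(1).
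$$
Take $c=\lambda(0)$ and let $m\to\infty$. By (6),
$$
|\lambda(t)-\lambda(0)|\le\frac{\sqrt N}2\Big(\int_0^t\sqrt{J(s)}\,ds\Big)\Big(\sqrt{R+(\lambda(t)-\lambda(0))^2}+\sqrt R\Big).
$$
Dividing by $t$ and letting $t\downarrow0$ proves $NR\ge K$.

**Step 5: Bound arbitrary estimators.** Let $T$ have worst-case mean square error $R<\infty$. Truncate it to a bounded interval containing all values $\Lambda(\rho^\xi)$. This does not increase its risk at any $\rho^\xi$. By (6) and (7),
$$
\mathbb E_{\widetilde P_t}(T-\lambda(t))^2\le R+o(1).
$$
Regard $T$ as a function of a sample from $Q_t^{\otimes N}$. For $0<t_0<1$, put the prior density $\varpi(t)=t_0^{-1}\cos^2(\pi t/(2t_0))$ on $(-t_0,t_0)$. Its Fisher information is $\pi^2/t_0^2$. The van Trees inequality (Gill and Levit 1995) gives
$$
\int\mathbb E_{\widetilde P_t}(T-\lambda(t))^2\,\varpi\,dt\ \ge\ \frac{\big(\int\lambda'\varpi\,dt\big)^2}{N\int J\varpi\,dt+\pi^2/t_0^2}.
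$$
The right side depends on neither $m$ nor $T$. Letting $m\to\infty$ shows that it is a lower bound for $R_N(r,S)$. Letting $N\to\infty$ and then $t_0\downarrow0$ gives $\liminf_N NR_N(r,S)\ge K$.

**Proposition 1.** *Under Assumption 1, $NR_N^{\mathrm u}(r,S)\ge M(r,S)$ for every $N$, and $\liminf_N NR_N(r,S)\ge M(r,S)$.*

*Proof.* It remains to optimize (8). For $\eta>0$, let $\omega_\eta=|\nabla w|+\eta$ on $S$ and $\omega_\eta=1/\eta$ elsewhere. Then
$$
\mathbb E_\rho\frac{|\nabla w|^2}{\omega_\eta}\le\mathbb E_\rho[\mathbf 1_S|\nabla w|]+\eta\,\mathbb E_\rho|\nabla w|^2,\qquad
\mathbb E_\rho[\mathbf 1_S\omega_\eta]\le\mathbb E_\rho[\mathbf 1_S|\nabla w|]+\eta .
$$
By truncation and mollification, $\omega_\eta$ is an almost-everywhere limit of functions in $\mathcal W$ lying between two fixed positive constants. Pass to this limit in (8). Then let $\eta,\varepsilon\downarrow0$ and $\gamma\uparrow r-I(\rho)$, and take the supremum over $w$ and $\rho$. ∎

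## 4. Minimax Optimality of Divergence Estimators

The denominator of (3) is a squared norm. Its dual norm measures the variance of (2), plus a charge for the information budget that $\rho$ leaves unused.

**Theorem 1.** *Under Assumption 1, for every $r>0$, Borel set $S\subseteq\Omega$, and $N\ge1$,*
$$
N\,R_N^{\mathrm u}(r,S)=\lim_{k\to\infty}k\,R_k(r,S)=M(r,S)\in[0,\infty].
$$
*If $M(r,S)<\infty$, there is a single pair $(b,v)\in\mathcal A(S)$ such that*
$$
\Phi(b,v;\rho):=\operatorname{Var}_\rho T_{b,v}+(r-I(\rho))\|v\|_\infty^2\le M(r,S)\qquad\text{for all }\rho\in\mathcal P_r. \tag{9}
$$
*In particular, the average of $N$ copies of $T_{b,v}$ attains $R_N^{\mathrm u}(r,S)$.*

*Proof.* By Proposition 1 and $R_N\le R_N^{\mathrm u}$, it suffices to prove (9) when $M=M(r,S)$ is finite.

*A pair for each density.* Fix $\rho\in\mathcal P_r$ and put $\gamma=r-I(\rho)$. Equip $L^2(\rho\mu)\times L^1(\mathbf 1_S\rho\mu;\mathbb R^n)$ with the norm
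$$
\|(F,G)\|=\big(\|F\|_2^2+\|G\|_1^2/\gamma\big)^{1/2}.
$$
By (3), the functional $(w-\mathbb E_\rho w,\nabla w)\mapsto\Lambda_\rho(w)$ is well defined and has norm at most $\sqrt M$. The Hahn–Banach theorem gives $c\in L^2(\rho\mu)$ and a bounded $v$ vanishing off $S$ such that
$$
\mathbb E_\rho c^2+\gamma\|v\|_\infty^2\le M,\qquad
\Lambda_\rho(w)=\mathbb E_\rho\big[c\,(w-\mathbb E_\rho w)+v\cdot\nabla w\big].
$$
We may center $c$. Set $b=\Lambda(\rho)+c-v\cdot\nabla\log\rho$. Then (1) holds for every test function $\rho w$, and these exhaust $\mathcal W$. Under $\rho$, we have $T_{b,v}=\Lambda(\rho)+c(X)$. Hence $\Phi(b,v;\rho)\le M$.

*Convexity and concavity.* The set $\mathcal A(S)$ is convex, and it is closed for the product of the weak topology of $L^2$ and the weak* topology of $L^\infty$. For fixed $\rho$,
$$
\Phi=\|b+v\cdot\nabla\log\rho-\Lambda(\rho)\|_{L^2(\rho\mu)}^2+(r-I(\rho))\|v\|_\infty^2
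$$
is convex and lower semicontinuous in this topology. The sublevel sets of $\Phi(\cdot\,;1)$ are bounded, and hence compact.

For a fixed pair, expanding the variance gives
$$
\Phi=\int(b^2\rho+2b\,v\cdot\nabla\rho)\,d\mu-\Lambda(\rho)^2+r\|v\|_\infty^2-\int\frac{\|v\|_\infty^2|\nabla\rho|^2-(v\cdot\nabla\rho)^2}{\rho}\,d\mu .
$$
The last numerator is a positive semidefinite quadratic form in $\nabla\rho$, so the last integrand is jointly convex in $(\rho,\nabla\rho)$. Thus $\Phi$ is concave in $\rho$.

*One pair for all densities.* Take $\rho_1,\dots,\rho_k\in\mathcal P_r$ and $\eta>0$. Suppose that no pair satisfies $\Phi(b,v;\rho_i)<M+\eta$ for all $i$. Then the nonempty convex set
$$
\{y\in\mathbb R^k:\ \text{some pair in }\mathcal A(S)\text{ has }\Phi(b,v;\rho_i)\le y_i\text{ for all }i\}
$$
misses the open orthant $\{y:\max_iy_i<M+\eta\}$. Separating the two sets gives probability weights $\alpha_i$ with $\sum_i\alpha_i\Phi(b,v;\rho_i)\ge M+\eta$ for every pair. By concavity, $\Phi(b,v;\sum_i\alpha_i\rho_i)\ge M+\eta$ for every pair. This contradicts the first part of the proof.

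Consequently, the closed sets $\{\Phi(\cdot\,;\rho)\le M+\eta\}$, indexed by $\rho\in\mathcal P_r$ and $\eta>0$, have the finite intersection property. Those with $\rho\equiv1$ are compact. Any point in the total intersection satisfies (9). ∎

Theorem 1 turns a geometric obstruction to slow velocity fields into a lower bound for all estimators.

**Corollary 1 (Cut bound).** *Suppose that Assumption 1 holds with $z=0$. Let $w_h$ be compactly supported Lipschitz functions with $C_h:=\int_S|\nabla w_h|\,d\mu>0$. If $\mu(\operatorname{supp}w_h)\to0$ and $\|w_h\|_{L^2(\mu)}=O(C_h)$ as $h\downarrow0$, then*
$$
M(r,S)\ge r\,\limsup_{h\downarrow0}\Big(\frac1{C_h}\int w_h\,d\nu\Big)^2 .
$$

*Proof.* Assume $M(r,S)<\infty$, and take the pair in (9). Setting $\rho\equiv1$ gives $r\|v\|_\infty^2\le M(r,S)$. By mollification, (1) extends to $w_h$. Hence
$$
\Big|\int w_h\,d\nu\Big|\le\|b\mathbf 1_{\operatorname{supp}w_h}\|_2\,\|w_h\|_2+\|v\|_\infty C_h=(\|v\|_\infty+o(1))\,C_h. \qquad∎
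$$

**Example 2.** Return to Example 1. Put $y_i=\theta-x_i$, with positive and negative parts $y_i^\pm$. For $\alpha>0$, let
$$
w_h=\big(h-y_1^+-y_2^+-\alpha(y_1^-+y_2^-)\big)_+ .
$$
For small $h$, we have $\int w_h\,d\nu=h^2$, $\|w_h\|_2=O(h^2)$, and
$$
\int_D|\nabla w_h|\,dx=\frac{h^2}{\sqrt2},\qquad
\int_\Omega|\nabla w_h|\,dx=h^2\Big(\frac1{\sqrt2}+\frac{\sqrt{1+\alpha^2}}\alpha+\frac1{\sqrt2\,\alpha}\Big).
$$
Apply Corollary 1 and let $\alpha\to\infty$. Together with the pairs of Example 1, this gives
$$
2r\le M(r,D)\le(\sqrt{2r}+C)^2,\qquad
(2-\sqrt2)^2r\le M(r,\Omega)\le\big((2-\sqrt2)\sqrt r+C\big)^2,
$$
where $C$ depends only on $\theta$. As $r\to\infty$, the scaling estimator is thus optimal among estimators with window $D$. Its worst-case variance is asymptotically $3+2\sqrt2\approx5.83$ times the unrestricted optimum. ∎

## 5. Discontinuities along a Smooth Surface

We next bound $M(r,\Omega)$ in terms of the motion of the discontinuity. No parameterization of the event is assumed.

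**Assumption 2.** The dimension is $n\ge2$, and $\log f_0$ is Lipschitz on bounded subsets of $\Omega$. The performance is $\psi=\mathbf 1\{g(x,\theta)<0\}$, with $g$ smooth near $\overline\Omega\times\{\theta\}$. The set $\Gamma=\{x\in\overline\Omega:g=0\}$ is compact, and $\nabla g\ne0$ on $\Gamma$. The Leibniz integral rule holds in the form
$$
\Lambda(w)=\int_{\Gamma\cap\Omega}wVf_0\,d\sigma,\qquad V=-\partial_\theta g/|\nabla g|,
$$
where $\sigma$ is surface measure.

Write $V_*=\sup_{\Gamma\cap\Omega}|V|$ and $\vec n=\nabla g/|\nabla g|$.

**Theorem 2.** *Suppose that Assumption 2 holds.*

*(a) Let $S=\Omega$, and let each replication also reveal $f(X)$. Every estimator that is unbiased on $\mathcal P_r$ has worst-case variance at least $V_*^2r/(4N)$. The minimax mean square error of arbitrary estimators is at least $(1-o(1))V_*^2r/(16eN)$ as $N\to\infty$. In particular, $M(r,\Omega)\ge V_*^2r/4$.*

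*(b) If $\Omega$ is a product of open intervals, then $M(r,\Omega)<\infty$ for all $r$, and $\limsup_{r\to\infty}M(r,\Omega)/r\le V_*^2$.*

*Proof of (a).* Fix $y\in\Gamma\cap\Omega$ with $V(y)\ne0$, a small closed ball $O\subset\Omega$ centered at $y$, and $\varepsilon\in(0,1)$. Take a smooth $\zeta$ with $0\le\zeta\le1$, supported inside $O$. Take a smooth $\beta\ge0$ supported in $[-1,1]$, with $\beta(0)=1$ and $|\beta'|\le1+\varepsilon$. Put
$$
u_\delta=\zeta\,\beta(g/\delta),\qquad A_\pm=\int_{\Gamma\cap O}f_0|\nabla g|^{\pm1}\,d\sigma .
$$
The coarea formula gives, as $\delta\downarrow0$,
$$
\mu(\operatorname{supp}u_\delta)\le(2A_-+o(1))\,\delta,\qquad
\int|\nabla u_\delta|^2d\mu\le\frac{2(1+\varepsilon)^2A_++o(1)}\delta .
$$

To preserve total mass, rescale a fixed smooth bump to radius $\delta^{5/(4n)}$ around a point of $\Omega\setminus\Gamma$. Call it $\tilde u_\delta$, with its height chosen so that $\int\tilde u_\delta\,d\mu=\int u_\delta\,d\mu$. This height is $O(\delta^{-1/4})$, and the support has measure $o(\delta)$. Since $n\ge2$, we also have $\int|\nabla\tilde u_\delta|^2d\mu=O(\delta^{-1/2})$. Set
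$$
\rho_\delta=1+\eta\,(u_\delta-\tilde u_\delta),\qquad\eta^2=\frac{(1-\varepsilon)r\delta}{2(1+\varepsilon)^2A_+}.
$$
Then $\rho_\delta\to1$ uniformly, and $\rho_\delta\in\mathcal P_r$ for small $\delta$. The support of $\rho_\delta-1$ has the same probability under both densities. For small $\delta$, that probability is at most $p_\delta:=2(1+\varepsilon)A_-\delta$.

The difference $\Delta=\Lambda(\rho_\delta)-\Lambda(1)$ satisfies
$$
\frac{\Delta^2}{p_\delta}=c:=\frac{(1-\varepsilon)\,r\,\big(\int_\Gamma\zeta Vf_0\,d\sigma\big)^2}{4(1+\varepsilon)^3A_-A_+}.
$$
By choosing $y$, shrinking $O$ and $\varepsilon$, and letting $\zeta$ approach $\mathbf 1_O$, we can make $c$ arbitrarily close to $V_*^2r/4$.

Let $E$ be the event that some input falls in the support of $\rho_\delta-1$. The two laws of the observations, including density values, coincide on $E^c$. For an unbiased $T$ with worst-case variance $R<\infty$,
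$$
\Delta=\mathbb E_{\rho_\delta}[(T-\Lambda(1))\mathbf 1_E]-\mathbb E_1[(T-\Lambda(1))\mathbf 1_E].
$$
The first term is at most $\sqrt{(R+\Delta^2)Np_\delta}$ in absolute value. The second is $o(\sqrt{p_\delta})$, because $T$ is one fixed square-integrable variable under $\rho\equiv1$. Letting $\delta\downarrow0$ gives $NR\ge c$.

For an arbitrary $T$ and large $N$, choose $p_\delta=1/N$. On $E^c$, the two squared errors sum to at least $\Delta^2/2$. One of the two risks is therefore at least $c(1-1/N)^N/(4N)$. ∎

*Proof of (b).* Fix $\varepsilon\in(0,1/2)$ and $y\in\Gamma$. If $y_i$ is an endpoint of the $i$th interval, let $d_i\in\{-1,1\}$ be the inward direction. Otherwise set $d_i=1$.

Write $\vec n(y)=a^+-a^-$, where $a^+$ retains the coordinates with $d_i\vec n_i(y)\ge0$ and is zero elsewhere. Near $y$, a ray in either direction $a^+$ or $a^-$ stays in $\Omega$ if it starts there. Also $|a^+|+|a^-|\ge1$.

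Choose a ball $O$ around $y$ so small that this ray property holds in $O$ and, for each nonzero $a^\pm$,
$$
\pm\,\vec n\cdot a^\pm/|a^\pm|>\max\{|a^\pm|-\varepsilon,\,0\}\quad\text{on }O .
$$
The rays from $\Gamma\cap\Omega\cap O$ in direction $a^\pm$ are then disjoint within $O$, and lie in $\{\pm g>0\}$ there. Let $F$ be Lipschitz on $\Omega$ and vanish outside a compact subset of $O$. Integrating along these rays gives
$$
(|a^\pm|-\varepsilon)\int_{\Gamma\cap\Omega}|F|\,d\sigma\le\int_{\Omega\cap\{\pm g>0\}}|\nabla F|\,dx ,
$$
which holds trivially if $a^\pm=0$. Adding the two inequalities yields
$$
(1-2\varepsilon)\int_{\Gamma\cap\Omega}|F|\,d\sigma\le\int_\Omega|\nabla F|\,dx .
$$

Cover $\Gamma$ by finitely many such balls. Take subordinate smooth functions $\zeta_k\ge0$ whose sum is at most one and equals one on $\Gamma$. Applying the last inequality to $F=\zeta_kwf_0$ and summing gives
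$$
|\Lambda(w)|\le\kappa\int|\nabla w|\,d\mu+C\int|w|\,d\mu,\qquad\kappa=\frac{V_*}{1-2\varepsilon},
$$
with $C$ independent of $w$. The Hahn–Banach theorem now gives $(b,v)\in\mathcal A(\Omega)$ with $\|b\|_\infty\le C$ and $\|v\|_\infty\le\kappa$. By Theorem 1, $M(r,\Omega)\le(C+\kappa\sqrt r)^2$. Let $r\to\infty$ and then $\varepsilon\downarrow0$. ∎

The constants $1/4$ and $1$ depend neither on the dimension nor on the angle at which $\Gamma$ meets $\partial\Omega$. The next section shows that estimators confined to the event do pay for a small angle.

## 6. Example: An Inventory-Price Control Problem

In the $(s,S)$ model of Ren et al. (2025, Section 7), the demand in period $i$ is $\log(X_i+\theta)$, where $\theta>1$. Let $q$ denote the replenishment gap. The cycle length is one plus the sum over $n$ of the indicators
$$
\psi=\mathbf 1_D,\qquad D=\Big\{x\in\Omega:\sum_{i=1}^n\log(x_i+\theta)<q\Big\},\qquad\Omega=(0,\infty)^n .
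$$
We study one such term. Let $x^{(i)}$ be $x$ with its $i$th coordinate set to zero. Evaluate $\psi(x^{(i)},\theta)$ by the same inequality, and define
$$
T^*=\sum_{i=1}^n\big(\psi(X^{(i)},\theta)-\psi(X,\theta)\big)\,\partial_{x_i}\log f(X). \tag{10}
$$
Given the score, (10) takes $O(n)$ operations and requires no conditional sampling. It is nonzero only *outside* the event.

**Theorem 3.** *Let $n\ge2$ and $Q=q-n\log\theta>0$. Suppose that $\log f_0$ is $C^1$ with $|\nabla\log f_0|\le\ell$. For every $r>0$, the following hold.*

*(a) The estimator (10) is unbiased on $\mathcal P_r$, and*
$$
\frac{nr}4\le M(r,\Omega)\le\sup_{\rho\in\mathcal P_r}\operatorname{Var}_\rho T^*\le n(\sqrt r+\ell)^2 .
$$

*(b) For the window $D$, which covers every parameterization of the event,*
$$
M(r,D)\ge\frac{\big(e^{Q/(n-1)}+n-1\big)^2}{n-1}\;r .
$$

*(c) The estimator built from the recursive parameterization of Ren et al. has worst-case variance at least $(1+(n-1)e^Q)^2\,r$ per replication.*

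*Proof.* Write $x=(x',x_n)$. The event is $\{0<x_n<H(x')\}$, where
$$
H(x')=e^q\prod_{i<n}(x_i+\theta)^{-1}-\theta .
$$
Dominated convergence gives
$$
\Lambda(w)=\int_{H>0}(wf_0)(x',H)\,\partial_\theta H\,dx' . \tag{11}
$$
Hence Assumption 2 holds with $g=\sum_i\log(x_i+\theta)-q$. Since $\partial_\theta g=\sum_i\partial_{x_i}g$, we have $V=-\sum_i\vec n_i$. Thus $V_*=\sqrt n$, attained where all coordinates are equal.

(a) The lower bound is Theorem 2(a). For the upper bound, put $v_i(x)=\psi(x^{(i)},\theta)-\psi(x,\theta)$. This is the indicator of the union of the rays that leave $\Gamma\cap\Omega$ in direction $e_i$. Both $f$ and $\nabla f$ are integrable, so $f$ tends to zero along almost every such ray. Consequently,
$$
\int_\Omega v_i\,\partial_{x_i}f\,dx=-\int_{\Gamma\cap\Omega}f\,\vec n_i\,d\sigma .
$$
Summing over $i$ proves unbiasedness. Since $|v|^2\le n$,
$$
\mathbb E_\rho(T^*)^2\le n\,\mathbb E_\rho|\nabla\log f|^2\le n(\sqrt r+\ell)^2 .
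$$
The middle inequality follows from Theorem 1.

(b) Put $G=e^{Q/(n-1)}$, and let $y'$ have all coordinates equal to $\theta(G-1)>0$. At this point,
$$
H=0,\qquad|\partial_\theta H|=1+\frac{n-1}G,\qquad|\nabla H|=\frac{\sqrt{n-1}}G . \tag{12}
$$
Take a smooth $\zeta\ge0$ supported near $y'$, with $\zeta(y')>0$, and set
$$
w_h(x)=\zeta(x')\big(h-\max\{|H(x')|,|x_n|\}\big)_+ .
$$
Its support has measure $O(h^2)$, and $\|w_h\|_2=O(h^2)$. On $\overline D$, we have $w_h=\zeta\,(h-H)_+$.

Let $\sigma'$ be surface measure on $\{H=0\}\subset\mathbb R^{n-1}$, which is counting measure when $n=2$. By (11) and the coarea formula,
$$
\int w_h\,d\nu=\frac{h^2}2\int_{H=0}\zeta\,f_0(x',0)\,\frac{\partial_\theta H}{|\nabla H|}\,d\sigma'+o(h^2).
$$
The section of $D$ above $x'$ has length $H(x')$, so the same formula gives
$$
\int_D|\nabla w_h|\,d\mu=\frac{h^2}2\int_{H=0}\zeta\,f_0(x',0)\,d\sigma'+o(h^2).
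$$
Here $f_0(x',0)>0$, because $\log f_0$ is Lipschitz. Apply Corollary 1 and shrink the support of $\zeta$ to $y'$. This gives
$$
M(r,D)\ge r\,|\partial_\theta H(y')|^2/|\nabla H(y')|^2,
$$
and (12) yields the claim.

(c) The recursive parameterization scales $x_1$ by $c(\theta)=e^q\theta^{1-n}-\theta$. Its first velocity component is therefore $v_1=x_1c'(\theta)/c(\theta)$, and
$$
\sup_D|v_1|=|c'(\theta)|=1+(n-1)e^Q .
$$
Write the estimator in the form (2). If $b\notin L^2(\mu)$, its variance is already infinite at $\rho\equiv1$.

Otherwise, take $\zeta\in C_c^\infty(D)$ with $\frac12\int\zeta^2d\mu<r$, and let $\rho_m$ be proportional to $\exp(\zeta(x)\sin(mx_1)/m)$. The field $v$ is bounded on the support of $\zeta$. The Riemann–Lebesgue lemma gives
$$
I(\rho_m)\to\tfrac12\int\zeta^2d\mu,\qquad
\operatorname{Var}_{\rho_m}T_{b,v}\to\operatorname{Var}_1b+\tfrac12\int\zeta^2v_1^2\,d\mu .
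$$
Concentrate $\zeta$ where $|v_1|$ is near its supremum, and let $\frac12\int\zeta^2d\mu\uparrow r$. ∎

For fixed $n$, $r$, and $\ell$, the ratio $M(r,D)/M(r,\Omega)$ thus grows at least exponentially in $q$. As an illustration, take $\theta=1.1$ and $q=4$, values used in the experiments of Ren et al. Let $n=2$ and $r=2$, with independent standard exponentials as the reference, so that $\ell=\sqrt2$. Every parameterization has worst-case variance above $4200$, whereas (10) has worst-case variance at most $16$.

## 7. Connections with Existing Results

**Optimality of derivative estimators.** Lam, Li, and Zhang (2021) prove minimax bounds for noisy black-box evaluations, where the optimal rate is slower than $1/N$. Parmas and Sugiyama (2021) use flow fields to characterize the single-sample unbiased estimators that are linear in a performance function and its gradient. They assume the linear form and vary the performance. We vary the input density, assume no form, and obtain the value of the risk.

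For a fixed input law, Bouchard, Ekeland, and Touzi (2004) optimize localizing functions, and Jankowiak and Obermeyer (2018) select velocity fields by optimal transport. Control functionals (Oates, Girolami, and Chopin 2017) use samples and scores to beat the Monte Carlo rate under additional smoothness. Theorem 1 shows that, uniformly over $\mathcal P_r$, such processing cannot improve even the asymptotic constant of the best divergence estimator.

**Origins of the constructions.** Laub, Salomone, and Botev (2019) combine an estimator supported on an event with one supported on its complement, using the same scaling field for both. Example 1 builds on that idea with different fields on the two sides. The duality between bounded flows and cuts is that of Strang (1983). Matching a linear estimator with a hardest one-dimensional subproblem follows Donoho (1994), and the separation argument in Theorem 1 is the classical one behind minimax theorems such as Fan (1953). Fine perturbations with random signs are a standard lower-bound device; see Ritov and Bickel (1990). The ingredients specific to our problem are the sparse layers, which produce the $L^1$ gradient norm in (3), and the concavity of (9).

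## 8. Conclusions

Over a relative Fisher information ball, the divergence form of Ren, Fu, and L'Ecuyer is minimax among all unbiased methods based on samples and derivatives of the log density, whenever the minimax risk is finite. Bias brings no asymptotic gain. What can be improved is the confinement of the velocity field to the event. That restriction costs a constant factor for the maximum of two inputs and an exponential factor in the inventory-price example.

These are worst-case statements. The unfavorable densities have large scores on sets of small probability, so the results do not rank estimators at one given smooth density. They also do not constrain methods that sample conditionally or evaluate the density on the discontinuity surface, such as the Leibniz integral estimator or the boundary correction of Lakshtanov (2026). Theorem 3 concerns individual terms of the cycle length, and the minimax risk for their sum remains open. So does the efficient computation of the optimal pair in (9).
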